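# Stable Partitions in the Linear Resource Sharing Game Remove at Most Three Effective Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who share a resource in proportion to their weighted bids gain by forming coalitions, but each of them is tempted to leave and free-ride. Singhal and Kavitha showed that identical players stay alone when there are more than four of them. We study the same game, in which the resource has a common linear value, for arbitrary influence factors and arbitrary division of worth within coalitions. Competition is measured by the effective number of competitors, the reciprocal of the sum of squared shares. We prove that a partition which no player wants to leave lowers this number by at most three, and that equality holds only for the grand coalition of four identical players. Without adamant players, every equilibrium with a unique partition therefore has an efficiency ratio within an additive three of the price of anarchy. With adamant players or multiple partitions, every pure equilibrium gives the cooperating players, in total, at most eight times their non-cooperative utility. Finally, for Cournot markets with constant marginal costs, concave revenue and bounded demand curvature, the reduction is at most $2+o(1)$ as the effective number grows, and two is optimal.

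## I. Introduction

In Kelly's mechanism [3], a divisible resource is allocated in proportion to bids. The same game appears as the lottery contest [5] and as Cournot competition with unit-elastic demand. Competition can dissipate almost the whole value of the resource, so the bidders have much to gain from cooperation [4]. A coalition, however, bids less than its members would bid separately, and this benefits any player who walks out.

Singhal and Kavitha [1] modelled this tension as a coalition formation game (CFG), possibly with an adamant player who never cooperates. For more than four identical cooperating players, they proved that all remain alone at equilibrium. Related conclusions for identical agents are classical for cartels and mergers [6], [7], [8], and for environmental agreements, where they are called the *paradox of cooperation* [9]. Other formation rules and stability notions for contests and oligopolies are studied in [12], [13], [14].

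Asymmetric players are left as a question in [1]. The sequel [2] shows that asymmetry can stabilize many more partitions, including the grand coalition. In public good games, asymmetry together with transfers can overturn the paradox [10]. One may therefore hope that suitable influence factors and a suitable sharing rule recover much of the dissipated value.

We show that this is impossible. Stable coalitions can be arbitrarily large and numerous, so we count *effective* competitors [15] instead of coalitions. The results are:

i) Every stable partition lowers the effective number of competitors by at most three (Theorem 1). The grand coalition of four identical players, found in [1], is the only extremal case among all numbers of players, influence factors and sharing rules.

ii) At every pure equilibrium of the CFG, including those with multiple partitions, the cooperating players obtain in total at most eight times their non-cooperative utility (Theorem 2). Any number of adamant players is allowed.

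iii) For smooth price functions with concave revenue and bounded curvature, the reduction is at most $2+O(\nu^{-1/2})$, where $\nu$ is the effective number without cooperation. The constant two is optimal for each such function (Theorem 3).

We are not aware of earlier bounds of this kind that are uniform in both the asymmetry and the transfers.

## II. Problem Description and Background

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players, with influence factors $\lambda_1\ge\dots\ge\lambda_n>0$. A nonempty subset $N_C$ consists of *C-players*, who are willing to cooperate. The others, if any, are *adamant*. For actions $a_i\ge0$ and cost factor $\gamma>0$, the resource sharing game (RSG) has utilities
$$\varphi_i=\frac{\lambda_ia_i}{\sum_j\lambda_ja_j}-\gamma a_i .$$
With $q_i=\lambda_ia_i$, $c_i=\gamma/\lambda_i$ and $Q=\sum_jq_j$, this reads
$$\varphi_i=q_i\pi(Q)-c_iq_i,\qquad \pi(Q)=1/Q. \tag{1}$$

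For Section VII we allow other price functions in (1). Fix $\Lambda\ge1$. We call $\pi$ *$\Lambda$-admissible* if $\pi(Q)=1/Q$, or if the following hold:

- $\pi$ is positive and $C^2$ with $\pi'<0$ on some interval $(0,\bar Q)$, $\bar Q\le\infty$. It tends to zero at $\bar Q$ and vanishes beyond it.
- $Q\pi(Q)\to0$ as $Q\to0$, and $1-\Lambda\le -Q\pi''/\pi'<2$.

We always assume $c_1<\pi(0+)$. Linear prices, $-\log Q$, and $Q^{-\theta}$ with $0<\theta\le1$ are admissible. The name RSG is reserved for $\pi=1/Q$.

Given a partition $\mathcal P$ of $N$, each coalition maximizes the sum of its members' utilities. It therefore acts as one player with the cost of its *leader*, the member of smallest index. Let $L$ be the set of leaders, and define $\mu$ by $\mu(\pi(Q))=-Q\pi'(Q)$. The next result is standard (e.g., [4], [5], [16]).

**Lemma 1 [Utilities of coalitions].** *Let $\pi$ be admissible, with $|\mathcal P|\ge2$ in the RSG. The equilibrium price $p=\pi(Q)$ is the unique root of*
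$$\sum_{j\in L}(p-c_j)^+=\mu(p). \tag{2}$$
*The coalition $S$ led by $j$ has share $s_S=(p-c_j)^+/\mu(p)$ of $Q$, and utility $\varphi_S^*(\mathcal P)=Q\mu(p)s_S^2$. Enlarging $L$ does not increase $p$ and does not decrease $Q\mu(p)$. Further, $-\Lambda\le\mu'\le1$.*

**Proof:** See Appendix B. ∎

In the RSG, $\mu(p)=p$, and so
$$s_S=(1-c_j/p)^+,\qquad \varphi_S^*=s_S^2 .$$
The grand coalition $\mathrm{GC}=\{N\}$ can take the whole resource at arbitrarily small cost. As in [1], it is assigned share and utility $1$.

We write ALC for the partition into singletons, and $x_i$ for the share of $i$ at ALC. Player $i$ is *significant* if $x_i>0$.

## III. Coalition Formation Games

We use the game of [1], with an arbitrary sharing rule in place of the Shapley value.

### A. Partitions formed by a strategy profile

Each C-player $i$ announces a set $T_i\subseteq N_C$ containing $i$. Join two C-players by an edge if each has named the other. A partition is *formed* if all its coalitions are cliques and no two of them can be merged into a clique. Adamant players remain alone. A profile may form several partitions.

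### B. Division of worth and utility of a player

A *sharing rule* assigns numbers $\phi_i(\mathcal P)$ with $\sum_{i\in S}\phi_i(\mathcal P)=\varphi_S^*(\mathcal P)$ for all $S\in\mathcal P$. It may depend on the whole instance. The utility $U_i$ of a C-player is the minimum of $\phi_i(\mathcal P)$ over the formed partitions. NE denotes a pure Nash equilibrium of this CFG.

## IV. Initial Analysis and Solutions

### A. Stable partitions

Let $\mathcal P_{-i}$ be obtained from $\mathcal P$ by separating $i$ from its coalition. We call $\mathcal P$ *stable* if
$$\sum_{i\in S}\varphi^*_{\{i\}}(\mathcal P_{-i})\le\varphi_S^*(\mathcal P)\qquad\text{for all }S\in\mathcal P. \tag{3}$$
This is internal stability [8] under the most favourable transfers [11]. Our upper bounds thus apply to any stronger notion that also excludes other deviations.

**Lemma 2 [NE and stable partitions].** *In the RSG:*

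*i) If an NE forms a unique partition, that partition is stable.*

*ii) Every stable partition that leaves the adamant players alone arises in this way for some sharing rule.*

*iii) ALC is always an NE-partition, and $U_i\ge x_i^2$ at every NE.*

**Proof:** See Appendix B. ∎

### B. Effective number of competitors and price of anarchy

The *effective number of competitors* is the inverse Herfindahl index [15],
$$\nu(\mathcal P):=\Big(\sum_{S\in\mathcal P}s_S^2\Big)^{-1}.$$
It equals $m$ when $m$ coalitions have equal shares. In the RSG, the total utility is $1/\nu(\mathcal P)$.

The price of anarchy $P_{oA}$ is the largest possible value of $\sum_{i\in N_C}U_i$ divided by its value at the worst NE. The price of stability $P_{oS}$ uses the best NE. By Lemma 2, ALC is a worst NE. Without adamant players the optimum is $1$, so $P_{oA}=\nu(\mathrm{ALC})$.

### C. Price drop after a deviation

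Fix $\mathcal P$ as in Lemma 1, with price $p$, and set
$$z_i=\frac{p-c_i}{\mu(p)},\qquad M(\delta)=\frac{\mu(p-\delta\mu(p))}{\mu(p)} .$$
Then $M(0)=1$ and $-1\le M'\le\Lambda$. In the RSG, $M(\delta)=1-\delta$.

If the set of leaders is enlarged to $L'$, the price falls by $\delta\mu(p)$, where
$$\sum_{i\in L'}(z_i-\delta)^+=M(\delta), \tag{4}$$
and the shares become $(z_i-\delta)^+/M(\delta)$. Let $t$ solve (4) for $L'=N$, and let $t_i\in[0,t]$ solve it for $L'=L\cup\{i\}$. Put $u_i=(z_i-t)^+=M(t)x_i$.

Let $K$ be the set of significant leaders and $F$ the set of significant non-leaders. Player $1$ is in $K$. By (4), $F$ is empty exactly when $t=0$, and then $\mathcal P$ and ALC have the same shares. Otherwise define the real number
$$k:=\frac1t\sum_{j\in L}\min\{z_j^+,t\}\ \ge\ |K|.$$
Thus leaders who drop out at ALC are counted fractionally. Correspondingly, write
$$\sum\nolimits^*f(z):=\sum_{j\in K}f(z_j)+(k-|K|)f(t),\qquad W:=\sum\nolimits^*z^2 .$$

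**Lemma 3 [Basic estimates].** *Let $F\neq\emptyset$. Then $\sum^*1=k$, $\sum^*z=1$ and $\max\{1/k,1/\nu(\mathcal P)\}\le W\le1$. Moreover,*
$$\sum_Ku_j=1-kt,\quad \sum_Ku_j^2=W-2t+kt^2,\quad \sum_Fu_i\ge(k-1)t, \tag{5}$$
*with equality in the last relation for the RSG. For $i\in F$,*
$$M(t_i)\le1-kt_i+z_i-t_i,\qquad t_i\le z_i/k. \tag{6}$$
*Suppose $\mathcal P$ is stable and $S\in\mathcal P$ meets $F$. Let $j<f$ be the two smallest indices in $S$. Then $j\in K$, $f\in F$ and*
$$\sum_{i\in S\cap F}\Big(\frac{z_i-t_i}{M(t_i)}\Big)^2+\Big(\frac{z_j-t_f}{M(t_f)}\Big)^2\le z_j^2. \tag{7}$$

**Lemma 4 [A single coalition].** *Let $x_1,\dots,x_m>0$ sum to one, with $m\ge2$ and*
$$\sum_{i=3}^m\Big(\frac{1-x_1}{2-x_1-x_i}\Big)^2\le\frac12 .$$
*Then $\sum_ix_i^2\ge1/4$. Equality requires $m=4$ and equal $x_i$.*

**Proof:** Both lemmas are proved in Appendix B. ∎

## V. Stable Partitions with Arbitrary Influence Factors

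**Theorem 1 [At most three competitors are removed].** *In the RSG, for any $n$ and any influence factors, every stable partition satisfies*
$$\nu(\mathcal P)\ge\nu(\mathrm{ALC})-3 .$$
*Equality holds if and only if there are exactly four players, they are identical, and $\mathcal P=\mathrm{GC}$.*

**Proof:** See Appendix A. ∎

Lemma 2 and $\nu(\mathcal P)\ge1$ now give the following.

**Corollary 1.** *Consider the RSG without adamant players, under any sharing rule. At every NE with a unique partition, the ratio of optimal to equilibrium total utility lies in $[P_{oA}-3,\,P_{oA}]$. The total utility is at most four times that at ALC.*

**Remarks:** i) Coalition sizes cannot be bounded. For any $n\ge4$, take $c_1=2/(n-2)$ and $c_2=\dots=c_n=1$. At GC, the left side of (3) is $(1+(n-1)c_1^2)/(1+c_1)^2=1$, so GC is stable. Theorem 1 says that GC can be stable only if the players already keep a quarter of the resource's value without cooperating.

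ii) When $P_{oA}>3$, the gain in Corollary 1 is at most a factor $P_{oA}/(P_{oA}-3)$. This factor tends to one as the potential benefit of cooperation grows.

## VI. Adamant Players and Multiple Partitions

Theorem 1 allows adamant players, but $\nu$ includes their shares. It also does not cover an NE that forms several partitions, since these need not satisfy (3). The next bound covers both situations, in multiplicative form.

**Theorem 2 [All equilibria].** *In the RSG, for any influence factors, any set of adamant players and any sharing rule, every NE satisfies*
$$\sum_{i\in N_C}U_i\le8\sum_{i\in N_C}x_i^2 .$$
*If some adamant player is significant, $8$ can be replaced by $(5+\sqrt{21})/2<4.8$. In particular, $P_{oA}/8\le P_{oS}\le P_{oA}$ whenever some C-player is significant.*

**Proof:** See Appendix A. ∎

**Remark:** We do not claim that these two constants are optimal. The factor four of Corollary 1 does fail with an adamant player. Give it cost $\epsilon$, give one C-player cost $1$, and give four C-players cost $1+d\epsilon$, where $1/5<d<1$.

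To first order in $\epsilon$, the coalition of all five has share $\epsilon$. On leaving, its leader gets share $(1+d)\epsilon/2$ and any other member gets $(1-d)\epsilon/2$. Hence it is stable for small $\epsilon$. The corresponding ALC shares are $(1+4d)\epsilon/5$ and $(1-d)\epsilon/5$. Letting $\epsilon\to0$ and then $d\downarrow1/5$, the gain tends to $125/29>4.3$.

## VII. General Price Functions

An additive bound is not special to $\pi=1/Q$. Its limiting value does not depend on the price function.

**Theorem 3 [Two competitors in large markets].** *Let $\pi$ be $\Lambda$-admissible.*

*i) There is a constant $C_\Lambda$, depending only on $\Lambda$, such that for all $n$, all costs and all stable partitions,*
$$\nu(\mathrm{ALC})-\nu(\mathcal P)\le2+\frac{C_\Lambda}{\sqrt{\nu(\mathrm{ALC})}} .$$

*ii) For every $\epsilon>0$, there are instances with $\nu(\mathrm{ALC})$ arbitrarily large and a stable partition for which the left side exceeds $2-\epsilon$.*

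**Proof:** See Appendix A. ∎

**Remark:** By Lemma 1, the total profit at $\mathcal P$ is at most $\nu(\mathrm{ALC})/\nu(\mathcal P)$ times that at ALC. In these Cournot markets, any system of stable cartels with side payments therefore raises industry profit by a factor of at most $1+O_\Lambda(1/\nu(\mathrm{ALC}))$.

## VIII. Conclusions

Asymmetry and transfers enlarge the set of stable partitions, but they do not remove the paradox of cooperation in the RSG. A stable partition removes at most three effective competitors. In large markets it removes asymptotically at most two, for every admissible price function. Over all pure equilibria of the CFG and all sharing rules, the prices of stability and anarchy differ by a factor of at most eight. The best constant in this last statement remains open.

## Appendix A

### Proof of Theorem 1

Let $1,\dots,m$ be the significant players.

**Case 1: When $\mathcal P=\mathrm{GC}$.** On leaving, player $1$ gets share $c_2/(c_1+c_2)$, and player $i\ge2$ gets share $c_1/(c_1+c_i)$. The squares of the first two shares sum to at least $1/2$. For $i\le m$, $c_i$ is proportional to $1-x_i$. So (3) implies the hypothesis of Lemma 4, and $\nu(\mathrm{ALC})\le4=\nu(\mathrm{GC})+3$.

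Equality requires $c_1=\dots=c_4$. These four players then exhaust the right side of (3), so there is no fifth player. Conversely, GC is stable for four identical players.

Now let $|\mathcal P|\ge2$. We show that the inequality is strict. This is clear if $F=\emptyset$, so assume otherwise. At least two leaders have positive shares in $\mathcal P$, hence $k>1$. Put
$$y_i=\frac{(k-1)z_i}{k-z_i},\qquad \ell(z,y)=2zwy-w^2y^2,\quad\text{where } w=\frac{1-z}{k-1}.$$
The function $(z-\delta)/(1-\delta)$ decreases in $\delta$. By (6), the shares in (7) are therefore at least $y_i$ and $z_j-\frac{1-z_j}{k-1}y_f\ge0$, respectively. Thus
$$\sum_{i\in S\cap F}y_i^2\le\ell(z_j,y_f). \tag{8}$$

**Case 2: When $1<k<2$.** Here $K=\{1\}$, and $F=\{2,\dots,m\}$ lies in the coalition of player $1$. Since $\nu(\mathcal P)>1$, it suffices to prove $\nu(\mathrm{ALC})\le4$. We may assume $X:=1-x_1>1/2$.

Let $\omega=k-1$. By Lemma 3, $(1-t)X=\omega t$ and $z_1=1-\omega t$. Hence $t=X/(\omega+X)$, and $w=t$ at $z=z_1$. For $i\in F$ we have $z_i=t+(1-t)x_i$ and $x_i\le X$, so
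$$y_i=\frac{X+\omega x_i}{1+\omega+X-x_i}\ge\frac1{1+\omega}\cdot\frac{X}{1+X-x_i}.$$
From (8) and $1/t\ge1+\omega$,
$$\sum_{i=3}^m y_i^2\le2z_1ty_2-(1+t^2)y_2^2\le\frac{z_1^2t^2}{1+t^2}\le\frac{z_1^2}{1+(1+\omega)^2}.$$
Also $(1+\omega)z_1=1+\omega^2(1-X)/(\omega+X)\le1+\omega/2$. Therefore
$$\sum_{i=3}^m\Big(\frac X{1+X-x_i}\Big)^2\le\frac{(1+\omega/2)^2}{1+(1+\omega)^2}\le\frac12,$$
and Lemma 4 applies.

**Case 3: When $k\ge2$.**

*Step 1 (reduction).* Since $u_i=(1-t)x_i$ and $1/W\le\nu(\mathcal P)$, it suffices to prove
$$E:=\sum_iu_i^2-(1-t)^2\frac W{1+3W}>0 .$$
Let $V=W-1/k=\sum^*(z-1/k)^2$. By concavity,
$$\frac W{1+3W}\le\frac1{k+3}+\frac{k^2V}{(k+3)^2}\le\frac1{k+3}+\Big(1-\frac1k\Big)V .$$
By (5), $\sum_Ku_j^2=(1-kt)^2/k+V$. Hence
$$E\ge\Phi_0+\frac Vk+\sum_Fu_i^2,\qquad \Phi_0:=\frac{(1-kt)^2}k-\frac{(1-t)^2}{k+3}. \tag{9}$$
If $t\le1/k^2$, then $\frac{1-kt}{1-t}\ge\frac k{k+1}>\sqrt{\frac k{k+3}}$, so $\Phi_0>0$ and we are done. Assume $t>1/k^2$.

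*Step 2 (an inequality for each non-leader).* Set
$$\beta=1-\frac4{3k^2},\quad \alpha=\frac{k\beta}{k-1}\in[1,2],\quad \sigma=\frac5{9k^3},\quad \tau=t-\sigma>0,\quad \rho=\frac{(k-1)^2}{4k}.$$
The quadratic
$$k\beta z-(z-\sigma)(k-z)=z^2-\Big(\frac4{3k}+\sigma\Big)z+k\sigma$$
has discriminant at most $k^{-2}\big[(53/36)^2-20/9\big]<0$. So $\alpha y_i\ge z_i-\sigma=u_i+\tau$ for $i\in F$. That is, $(u_i,y_i)$ lies in
$$\Omega=\{(u,y)\in\mathbb R\times[0,1]:\ \alpha y\ge u+\tau\}.$$
Define $h(u,y)=u^2-(k-1)\tau u+\rho\alpha^2y^2$. The identity
$$u^2-(k-1)\tau u+\rho(u+\tau)^2=\frac{((k+1)u-(k-1)\tau)^2}{4k} \tag{10}$$
shows that $h(u_i,y_i)\ge0$ for $i\in F$.

*Step 3 (using stability).* Attach a point $(u,y)\in\Omega$ to each term of $\sum^*$. For a leader whose coalition meets $F$, use $(u_f,y_f)$. For every other term, including the fractional one, use
$$u=\frac{(k-1)\tau}{k+1},\qquad y=\frac{2k\tau}{(k+1)\alpha}.$$
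At this point $\alpha y=u+\tau$ and $h=0$. Also $y\le2t\le\min\{1,2z\}$ and $0\le w\le1$, so $\ell(z,y)\ge0$.

Now use $\sum_Fu_i=(k-1)t$ and (8), and discard the nonnegative terms $h(u_i,y_i)$ that were not attached. This gives
$$\sum_Fu_i^2\ge(k-1)^2t\tau+\sum\nolimits^*\big[h(u,y)-\rho\alpha^2\ell(z,y)\big]. \tag{11}$$

*Step 4 (removing the asymmetry).* Write $z=1/k+d$, so that $w=1/k-d/(k-1)$. Expanding $\ell$ and dropping the nonpositive terms in $d^2$,
$$\ell(z,y)\le\frac{2y-y^2}{k^2}+d\,g(y),\qquad g(y)=\frac{2y(k-2+y)}{k(k-1)}.$$
On $[0,1]$ we have $|g'|\le2/(k-1)$.

Let $\Psi(u,y)=h(u,y)-\rho\alpha^2(2y-y^2)/k^2$. Let $\Psi_*$ be its minimum on $\Omega$, attained at $(u_*,y_*)$. Both $\Omega$ and $\Psi-\rho\alpha^2y^2$ are convex, so $\Psi\ge\Psi_*+\rho\alpha^2(y-y_*)^2$ on $\Omega$. Each bracket in (11) is thus at least
$$\Psi_*+\rho\alpha^2\Big[(y-y_*)^2-\frac{2|d|\,|y-y_*|}{k-1}-d\,g(y_*)\Big]\ \ge\ \Psi_*-\frac{\alpha^2d^2}{4k}-\rho\alpha^2g(y_*)\,d .$$
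Recall that $\sum^*d=0$, $\sum^*d^2=V$ and $\alpha\le2$. Combining with (9),
$$E\ge\Phi_0+(k-1)^2t\tau+k\Psi_*. \tag{12}$$

*Step 5 (bounding $\Psi_*$).* Put $v=\alpha y$. The unconstrained minimizer of $\Psi$ is $u=(k-1)\tau/2$, $v=\alpha/(k^2+1)$. It violates $v\ge u+\tau$, because
$$\tau>\frac{9k-5}{9k^3}\ge\frac{6k^2-8}{3k(k^4-1)}=\frac{2\alpha}{(k+1)(k^2+1)} .$$
The middle inequality is $9k^5-23k^4+24k^2-9k+5\ge0$. With $k=2+e$, this polynomial equals $9e^5+67e^4+176e^3+192e^2+71e+3$.

Hence $\Psi_*$ is at least the minimum of $\Psi$ on the line $v=u+\tau$. Let $\kappa=(k-1)^2/k^2$ and $r=(k-1)/(k+1)$. On that line, (10) gives
$$4k\Psi=((k+1)v-2k\tau)^2+\kappa(v^2-2\alpha v).$$
Minimizing in $v$,
$$k\Psi_*\ge\frac{(k+1)^2}{(k+1)^2+\kappa}\Big[r^2\tau^2-r\beta\tau-\frac{r^2\beta^2}{4k^2}\Big].$$
The bracket is negative, since $r\tau<1/2<\beta$. We may therefore replace the prefactor by one. By (12),
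$$E\ge\Phi_0+(k-1)^2t\tau+r^2\tau^2-r\beta\tau-\frac{r^2\beta^2}{4k^2}. \tag{13}$$

*Step 6 (the discriminant).* Substitute $\tau=t-\sigma$. The right side of (13) becomes
$$\frac1{(k+3)(k+1)^2}\Big[At^2-\frac{B}{9k^3}\,t+\frac{C}{324k^6}\Big],$$
where
$$\begin{aligned}
A&=k^5+4k^4+4k^3+k^2-3k+5,\\
B&=27k^6+104k^5+84k^4-27k^3-8k^2-9k+45,\\
C&=891k^7+2043k^6+2133k^5-447k^4-2384k^3+844k^2+940k-132 .
\end{aligned}$$
As $A>0$, this is positive for all $t$ provided $AC>B^2$. Expansion gives
$$AC-B^2=(k-1)\big[(k-2)^2R+350739(k-2)+66195\big],$$
with
$$\begin{aligned}R={}&162k^9+801k^8+1226k^7+1504k^6+3638k^5\\&+7727k^4+13753k^3+29847k^2+71002k+159492 .\end{aligned}$$
This is positive for all real $k\ge2$, so $E>0$. ∎

### Proof of Theorem 2

If $\{N\}$ is formed, there is no adamant player and no other partition is formed, so Corollary 1 applies. Otherwise let $\mathcal P$ be a formed partition with the *lowest price* $p$, and use the notation of Section IV-C. Put
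$$Y=\sum_{j\in L\cap N_C}(z_j^+)^2\ \ge\sum_{i\in N_C}U_i,\qquad H=\sum_{i\in N_C}x_i^2 .$$
If $F=\emptyset$, then $Y=H$. So assume $F\ne\emptyset$; at least two C-players are then significant.

*Step 1 (outside options).* Let a significant C-player $i$ deviate to $\{i\}$. Let $\mathcal Q$ be the resulting partition that is worst for $i$, and let $o_i>0$ be its share there. At an NE, $U_i\ge o_i^2$.

If $\{i\}$ can be merged with a coalition of $\mathcal Q$ in the original graph, perform one such merger. Otherwise leave $\mathcal Q$ unchanged. No further merger is possible, so the result is formed by the original profile and has price at least $p$. The values $z_j^+$ of its leaders therefore sum to at most one. The merger can only improve a leader, so the same bound holds for the leaders of $\mathcal Q$ other than $i$.

Write the price of $\mathcal Q$ as $(1-\delta)p$, and let $m$ of its coalitions have positive share. Then (2) gives $1-\delta\le1+z_i-m\delta$. If $m\ge3$, then $\delta\le z_i/2$ and
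$$o_i=\frac{z_i-\delta}{1-\delta}\ge\frac{z_i}2 .$$

**Case 1: When an adamant player is significant.** That player, $i$, and the coalition of another significant C-player all have positive shares in $\mathcal Q$. So $m\ge3$. Set $b=2$.

**Case 2: When no adamant player is significant.** If $x_1\ge3/8$, then $Y\le1<8H$ and we are done. Otherwise, if $m=2$,
$$o_i\ge\frac{c_1}{c_1+c_i}\ge\frac{1-x_1}{2-x_1}>\frac5{13}.$$
Set $b=13/5$.

In both cases $o_i\ge z_i/b$ for all significant C-players. Since $\phi_i(\mathcal P)\ge U_i\ge0$ for every C-player, the significant members of the coalition led by $j\in K\cap N_C$ satisfy $\sum z_i^2\le b^2z_j^2$. Hence
$$\sum_Fz_i^2\le(b^2-1)Y. \tag{14}$$

*Step 2 (comparison with ALC).* Let $I=\sum_{K\cap N_C}z_jx_j$ and $J=\sum_Fz_ix_i$. We have $z_i^+\le t+(1-t)x_i$, with equality for significant $i$. Adamant players have weakly larger shares in $\mathcal P$ than in ALC, so $\sum_{L\cap N_C}z_j^+\le\sum_{N_C}x_i$. Consequently,
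$$Y\le t\sum_{N_C}x_i+(1-t)I=I+J+(1-t)(I-H).$$
If $I\le H$, then (14) and the Cauchy–Schwarz inequality give $Y\le I+J\le b\sqrt{YH}$. So $Y\le b^2H$.

If $I>H$, they give
$$Y+H\le2I+J\le\sqrt{(b^2+3)YH},$$
that is, $Y/H+H/Y\le b^2+1$. For $b=2$ this yields $Y/H\le(5+\sqrt{21})/2$. For $b=13/5$ it yields $Y/H<8$. ∎

### Proof of Theorem 3

**Part i).** Write $\nu=\nu(\mathrm{ALC})$. The grand coalition of the RSG is covered by Theorem 1, and the case $F=\emptyset$ is trivial. So Lemma 3 applies. Implied constants depend only on $\Lambda$.

*Step 1 ($k$ is large when $\nu$ is).* We claim that
$$\nu\le k+(2k+2+\Lambda)^2. \tag{15}$$
If $(k+1)x_1>1/2$, this follows from $\nu\le1/x_1^2$. Otherwise take $i\in F$ and put $\Delta=t-t_i$. By (5) and (6),
$$M(t_i)\le\sum_Ku_j+u_i+(k+1)\Delta\le\frac{M(t)}2+(k+1)\Delta .$$
Since $M(t)\le M(t_i)+\Lambda\Delta$, we get
$$\frac{z_i-t_i}{M(t_i)}\ge\frac{\Delta}{M(t_i)}\ge\frac1{2k+2+\Lambda}.$$
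Summing (7) over coalitions gives $|F|\le(2k+2+\Lambda)^2$. As $\nu\le|K|+|F|$, (15) follows.

By enlarging $C_\Lambda$, we may now assume that $k$ exceeds any fixed constant depending on $\Lambda$.

*Step 2 (the price drop is small).* Use $t_i\le z_i/k\le1/k$ and $M(\delta)\le1+\Lambda\delta$. The shares in (7) are at least
$$\frac{k-1}{k+\Lambda}\,z_i\qquad\text{and}\qquad z_j-(1+\Lambda z_j)\frac{z_f}k,$$
respectively. Since $z_j^2-s^2\le2z_j(z_j-s)$ for every $s$, and $z_j\le\sqrt W$, we obtain
$$\sum_{S\cap F}z_i^2\le\frac{2\Gamma z_jz_f}k,\qquad \Gamma:=(1+\Lambda\sqrt W)\Big(\frac{k+\Lambda}{k-1}\Big)^2 .$$
In particular $z_f\le2\Gamma z_j/k$. Substituting this and summing gives $\sum_Fz_i^2\le4\Gamma^2W/k^2$.

On the other hand, $z_i^2=(u_i+t)^2\ge4tu_i$ for $i\in F$, so (5) gives $\sum_Fz_i^2\ge4(k-1)t^2$. Using $1/k\le W$, we conclude that $t\le\Gamma W/(k-1)$.

*Step 3 (conclusion).* Put
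$$e:=\frac{2t}W+2\Lambda t\le\frac{2\Gamma(1+\Lambda W)}{k-1}.$$
For large $k$ we have $e\le1/2$, and (5) gives
$$\frac1\nu\ge\frac{W-2t}{(1+\Lambda t)^2}\ge W(1-e).$$
Thus $1/k\le W\le2/\nu$, so $\Gamma=1+O(\nu^{-1/2})$ and $e=O(1/\nu)$. Finally,
$$\nu-\nu(\mathcal P)\le\nu-\frac1W\le\frac{e}{W(1-e)}\le\frac{ke}{1-e}=2+O(\nu^{-1/2}).$$

**Part ii).** Fix a price $p$ with $0<p<\pi(0+)$, and $\theta\in(0,2)$ with $\theta>2-\epsilon$. For a large integer $k$, let $\zeta=\theta/k^2$. Take $k$ pairs of players, with costs $p-\mu(p)/k$ and $p-\zeta\mu(p)$ in each pair. The partition $\mathcal P$ into these pairs has price $p$, and $\nu(\mathcal P)=k$.

If one pair splits, (4) gives $\delta=\zeta/k+O(k^{-4})$. By smoothness, the factor $Q\mu$ changes by a factor $1+O(\delta)$. In units of its original value, the two outside options sum to
$$\big[(1/k-\delta)^2+(\zeta-\delta)^2\big](1+O(\delta))=\frac1{k^2}-\frac{\theta(2-\theta)}{k^4}+O(k^{-5}).$$
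The worth of a pair is $1/k^2$ in these units, so $\mathcal P$ is stable for large $k$.

At ALC, (4) gives $t=\zeta/2+O(k^{-3})$. Hence $1/\nu(\mathrm{ALC})=1/k-\zeta+O(k^{-3})$, that is, $\nu(\mathrm{ALC})=k+\theta+O(1/k)$. ∎

## Appendix B

**Proof of Lemma 1:** Any equilibrium has $Q>0$ and a positive price. Where the price is positive, a coalition's utility is concave in its own quantity $q\le Q$, because $2\pi'+q\pi''\le0$. Deviations to zero price are unprofitable. So the first-order conditions characterize equilibria. They give the stated shares and utilities, and summing the shares gives (2).

Differentiation gives
$$\mu'=-1-Q\pi''/\pi'\in[-\Lambda,1],\qquad \frac{d(Q\mu)}{dQ}=\mu\,(1-\mu')\ge0 .$$
Consider the left side of (2) minus the right side. In the RSG, it is negative up to the second smallest cost in $L$ and then increases strictly to infinity.

For other admissible $\pi$, it is negative up to $c_1$ and then increases strictly. Player $1$ is always a leader. Its monopoly problem has an interior optimum, since $Q\pi(Q)\to0$ at zero and $0<c_1<\pi(0+)$. At that monopoly price the difference is nonnegative.

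So the root exists and is unique. Enlarging $L$ weakly lowers it, which weakly raises $Q$ and $Q\mu$. ∎

**Proof of Lemma 2:** i) Every edge lies inside a coalition of some formed partition: start with that pair and singletons, and merge while possible. If $\mathcal P$ is the only formed partition, the graph is therefore the disjoint union of its cliques. A deviation of $i$ to $\{i\}$ then forms only $\mathcal P_{-i}$ (see also [1, Lemma 1]). Summing the NE conditions over a coalition gives (3).

ii) By (3), some sharing rule pays each player at least $\varphi^*_{\{i\}}(\mathcal P_{-i})$. Let each C-player announce its own coalition. A deviation by $i$ either leaves the graph unchanged or has $\mathcal P_{-i}$ among the partitions it forms. It is therefore unprofitable.

iii) If all C-players announce singletons, no single deviation creates an edge. In any profile, announcing $\{i\}$ leaves $i$ alone at a price no lower than that of ALC. This yields at least $x_i^2$. ∎

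**Proof of Lemma 3:** Leaders outside $K$ have $z_j^+\le t$, and these values sum to $(k-|K|)t$. Together with $\sum_Lz_j^+=1$, this gives $\sum^*z=1$ and $1/\nu(\mathcal P)\le W\le1$. The Cauchy–Schwarz inequality gives $W\ge1/k$.

Expanding $\sum^*(z-t)$ and $\sum^*(z-t)^2$ gives the first two relations in (5). The third follows from $\sum_Nu_i=M(t)\ge1-t$.

The convex function $\delta\mapsto\sum_L(z_j-\delta)^+$ equals $1-k\delta$ at $\delta=0$ and at $\delta=t$. It is therefore at most $1-k\delta$ in between. With (4), this gives the first part of (6). The second part follows from $M(t_i)\ge1-t_i$.

Finally, $j$ and $f$ are significant, because their costs are no larger than that of a member of $S\cap F$. The leader set of $\mathcal P_{-i}$ is $L\cup\{i\}$ for $i\in S\setminus\{j\}$, and that of $\mathcal P_{-j}$ is $L\cup\{f\}$. The factor $Q\mu$ is no smaller in these partitions than in $\mathcal P$. So (3) implies the same inequality for squared shares, and dropping the insignificant members gives (7). ∎

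**Proof of Lemma 4:** For $m\le4$, use $\sum x_i^2\ge1/m$. For $m\ge5$, let $T=\sum_{i\ge3}x_i$. Each summand in the hypothesis is convex in $x_i$, so Jensen's inequality gives
$$\big(\sqrt{2(m-2)}-1\big)(1-x_1)\le1-\frac T{m-2}.$$

If $m\ge7$, the first factor exceeds $2$. Then $x_1>1/2$, which suffices.

If $m=6$, the factor exceeds $7/4$, so $7x_1-T\ge3$. Adding $3\sum x_i=3$ gives $10x_1+3x_2+2T\ge6$. By the Cauchy–Schwarz inequality, $\sum x_i^2\ge36/125>1/4$.

If $m=5$, the factor exceeds $13/9$, so $13x_1-3T\ge4$. Adding $12\sum x_i=12$ gives $25x_1+12x_2+9T\ge16$. Hence $\sum x_i^2\ge256/1012>1/4$. ∎
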